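# Incentives for Subjective Evaluations with Heuristic Reporters

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating platforms receive some reports from participants who never examine what they rate. We study whether minimal peer prediction with private beliefs can tolerate an unknown fraction of such reporters. There are $n\ge3$ possible evaluations, attentive agents are homogeneous, each agent evaluates one object, payments are bounded, and truthfulness must hold exactly for all fully mixed beliefs. We first show that a mechanism using a bounded or geometric number of reports then gives no incentive at any belief of rank below $n$. This holds even if the fraction is known to be one of two arbitrarily close values. Second, we determine how much sampling removes the obstruction. Suppose that sampling stops at step $t$ with probability $\tau_t$, where $\tau_t$ is nonincreasing and $t\tau_t$ is nondecreasing. If $\sum_t\sqrt{\tau_t}/t$ diverges, strict incentives are possible exactly at beliefs of full rank. If it converges, they are possible exactly when different evaluations move the prior in different directions, which is a larger class for $n\ge4$.

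## Introduction

Product reviews and crowdsourced labels can rarely be verified, so peer prediction rewards a report by comparing it with other reports. Its guarantees usually assume that those other reports are honest. In practice some participants answer at random, and the designer does not know how many.

Radanovic and Faltings (2015) give two mechanisms for agents with private beliefs. The first is *minimal*: it asks only for an evaluation. It uses $2n$ additional objects and is strictly truthful for all fully mixed, stochastically relevant beliefs of a homogeneous population. The second also asks for predictions and is only weakly truthful, but it tolerates any fraction $\alpha<1$ of *heuristic reporters*, whose answers are independent of the object. We ask whether a mechanism of the first kind can have the robustness of the second. Three lines of work bear on this question.

*Agreement mechanisms* compare answers across objects. They need an assumption on the correlation of the signals (Dasgupta and Ghosh 2013), knowledge of its sign pattern (Shnayder et al. 2016), or a number of objects that depends on a separation margin (Kamble et al. 2018). Zheng, Yu, and Chen (2021) give geometric conditions for elicitation over a specified family of beliefs.

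*Mutual information mechanisms* score an agent on many objects. The determinant mechanism of Kong (2020) uses $2n$ of them. Closest to our lower bound, Kong (2026) proves that a polynomial dependence measure on $n\times n$ distributions that vanishes at independence and satisfies the data processing inequality also vanishes at every singular distribution. That result does not cover an agent who supplies a single report. For such an agent, the first mechanism of Radanovic and Faltings shows that low rank alone is no obstacle. Aznag et al. (2026) obtain strict mutual informations from a random number of samples with finite mean.

*Bernoulli factories* relate the tail of a sample size to the smoothness of the resulting expectation. Termination corresponds to continuity (Keane and O'Brien 1994), polynomial tails to Hölder smoothness (Holtz, Nazarov, and Peres 2011), and exponential tails to analyticity (Nacu and Peres 2005). We use the same principle at the boundary of quasi-analyticity.

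We show that any uncertainty about the fraction of heuristic reporters destroys all incentives at singular beliefs, unless the number of reports has a sufficiently heavy tail. For bounded payments, one evaluation per agent and the stopping probabilities described in the abstract, the classification is exact.

| Number of reports | Beliefs at which a robust mechanism can be strict |
|---|---|
| Bounded, geometric, or $\sum_t\sqrt{\tau_t}/t=\infty$ | Those of full rank |
| $\sum_t\sqrt{\tau_t}/t<\infty$ | Those in which the evaluations move the prior in distinct directions |
| Any almost surely finite number | The same as in the second row |

In the first row, $n$ objects are necessary and sufficient. For five-star ratings of products with three quality levels, the first row allows no incentive at all, while the second covers almost every belief. Stopping probabilities of order $(\log t)^{-\beta}$ fall in the second row exactly when $\beta>2$. Finally, we show that the obstruction disappears if peers can evaluate two objects each.

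## The Setting

Evaluations take values in $\{1,\dots,n\}$, where $n\ge3$. Objects have independent types, drawn from a finite set $\Omega$ according to a fully supported distribution $\mu$. Given the types, evaluations are independent, and an object of type $\omega$ is evaluated as $x$ with probability $v_x(\omega)>0$. A *belief* is a triple $(\Omega,\mu,v)$. Agents may hold different beliefs, and the mechanism knows none of them.

We regard $v_x$ as a vector in $\mathbb R^\Omega$, so $\sum_xv_x=\mathbf 1$. Write
$$\langle a,b\rangle=\sum_\omega\mu(\omega)a(\omega)b(\omega),\qquad p_x=\langle v_x,\mathbf 1\rangle,\qquad u_x=v_x-p_x\mathbf 1 .$$
After evaluation $x$, the posterior probability of $\omega$ is $\mu(\omega)(1+u_x(\omega)/p_x)$. Thus $u_x$ is the direction in which $x$ moves the prior. A belief is:

- *stochastically relevant* if the vectors $v_x/p_x$ are distinct;
- *separated* if the $u_x$ are nonzero and the vectors $u_x/\|u_x\|$ are distinct;
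- *nonsingular* if the $v_x$ are linearly independent.

The last condition says that the joint distribution $(\langle v_x,v_z\rangle)_{x,z}$ of two evaluations has full rank. Each condition implies the one above it. Every belief with fewer than $n$ types is singular.

Each peer is independently heuristic with probability $\alpha<1$, in which case she reports a sample from a distribution $\rho$. We call $(\alpha,\rho)$ the *noise*. When the remaining peers are honest, reports follow the *profile*
$$w_z=(1-\alpha)v_z+\alpha\rho_z\mathbf 1. \tag{1}$$

The agent being scored evaluates one object $o_1$ and reports some $r$. A *mechanism* then makes a sequence of queries. Each query names an object, old or new, and returns the report of a new peer on it. Queries may depend on $r$, on earlier answers and on internal randomness. After an almost surely finite number $N$ of queries, the mechanism pays an amount $U$ in a fixed bounded interval.

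For fixed $(\Omega,\mu)$, let $S_r(w)\in\mathbb R^\Omega$ be the expected payment for report $r$ as a function of the type of $o_1$. An agent with evaluation $x$ expects $\langle v_x,S_r(w)\rangle/p_x$. The mechanism is *truthful under a noise* if
$$\langle v_x,S_x(w)-S_r(w)\rangle\ge0 \tag{2}$$
for all beliefs and all $x,r$. It is *robust* if it is truthful under every noise. It is *strict at a belief* if (2) is strict there for all $r\ne x$ and every noise. Honesty is then a strict best response for an attentive agent with that belief, whatever her estimate of the noise.

The function $S_r$ is continuous in $w$. Indeed, scale $U$ to $[0,1]$. The expectations of $U\mathbb 1_{N\le t}$ and $(1-U)\mathbb 1_{N\le t}$ are polynomials in $w$ that increase to $S_r$ and $\mathbf 1-S_r$, so both limits are lower semicontinuous. Every belief is a limit of nonsingular beliefs once its types are split into enough copies. Hence requiring (2) only at stochastically relevant beliefs, or only at nonsingular ones, would give the same definition.

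To see why noise matters, consider the minimal mechanism of Radanovic and Faltings. Up to a positive factor, it pays the quadratic score of the posterior implied by a *peer's* report $r$. Take two equally likely types with evaluation distributions $(0.2,0.4,0.4)$ and $(0.7,0.2,0.1)$. Let $\alpha=0.3$ and let $\rho$ be uniform. An agent with evaluation 2 gives the first type probability $2/3$. Peer reports 2 and 3 imply probabilities $19/31$ and $38/55$. The latter is closer to $2/3$, so she prefers to report 3.

### Horizons

A *horizon* is a sequence of stopping probabilities $\tau_t\in(0,1)$, $t\ge1$, such that $\tau_t$ is nonincreasing and $t\tau_t$ is nondecreasing. Put $\pi_t=\prod_{s\le t}(1-\tau_s)$. Since $\tau_t\ge\tau_1/t$, we have $\pi_t\to0$.

**Definition 1.** *A mechanism has horizon $\tau$ if there is a constant $C$ such that $\Pr(N\ge t)\le C\pi_t$ for all $t$, reports, beliefs and noises. The horizon is short if $\sum_t\sqrt{\tau_t}/t=\infty$, and long otherwise.*

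Constant $\tau_t$ gives a short horizon, which covers every mechanism with bounded or geometric $N$. For $\beta>0$ and large $t_0$, the horizon $\tau_t=\log^{-\beta}(t+t_0)$ has $\pi_t=\exp(-\Theta(t/\log^\beta t))$. It is short exactly when $\beta\le2$.

We use the following form of the Denjoy–Carleman theorem (Hörmander 1990, Theorem 1.3.8). Let $L_j>0$ be nondecreasing with $\sum_j1/L_j=\infty$. If $f\in C^\infty[0,1]$ satisfies $|f^{(j)}|\le C^{j+1}L_j^j$ for all $j\ge1$ and vanishes to infinite order at $0$, then $f=0$.

## Short Horizons

We first prove the lower bound. One profile of reports can arise from two different beliefs under two different noise levels, and the mechanism must be truthful for both. We show that at a suitable profile this leaves no possible leading Taylor term for the incentives. A short horizon then forces the incentives to vanish elsewhere too.

**Lemma 1.** *Suppose that a mechanism has a short horizon, and fix $(\Omega,\mu)$. Each $S_r$ is smooth on the set $\mathcal P$ of positive profiles with $\sum_zw_z=\mathbf 1$. If a linear combination of coordinates of the $S_r$, restricted to a closed segment in $\mathcal P$, vanishes to infinite order at an endpoint, then it vanishes on the segment.*

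*Proof.* Assume $|U|\le1$, fix $r$, and condition on the type of $o_1$. Conditioning changes the constant in Definition 1 by at most a factor $1/\min_\omega\mu(\omega)$. After the mechanism stops, continue with unused queries to $o_1$.

Fix $w\in\mathcal P$ and a direction $h$ with $\sum_zh_z=0$. Let $Y_i$ be the $i$-th answer and $\omega_i$ the type of the object queried. Put
$$Z_i=h_{Y_i}(\omega_i)/w_{Y_i}(\omega_i),\qquad K=\max_{z,\omega}|h_z(\omega)|/w_z(\omega).$$
Given all types, the internal randomness and the earlier answers, $Z_i$ has mean zero under $w$. The likelihood ratio of $w+sh$ to $w$ after $t$ queries is $\prod_{i\le t}(1+sZ_i)$. Its coefficient of $s^j$ is the elementary symmetric polynomial
$$\sigma_j(Z_1,\dots,Z_t)=\sum_{i\le t}Z_i\,\sigma_{j-1}(Z_1,\dots,Z_{i-1}).$$
The summands are orthogonal, so induction gives $\mathbb E\sigma_j^2\le K^{2j}\binom tj$. Let $A\subseteq\{N\le t\}$ be an event determined by $N$. By Cauchy–Schwarz,
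$$\big|\partial_h^j\,\mathbb E[U\mathbb 1_A]\big|=j!\,\big|\mathbb E[U\mathbb 1_A\sigma_j]\big|\le\sqrt{\Pr(A)}\,(K^2jt)^{j/2}. \tag{3}$$

The sequence $t\tau_t$ is unbounded, since otherwise the horizon would be long. Let $t_j$ be the least $t$ with $t\tau_t\ge j+2$. For $t\ge t_j$,
$$\pi_t\le\exp\Big(-(j+2)\sum_{s=t_j}^t\frac1s\Big)\le(t_j/t)^{j+2}.$$
Apply (3) to $A_0=\{N\le t_j\}$ and to $A_i=\{2^{i-1}t_j<N\le2^it_j\}$ for $i\ge1$. The bound for $A_i$ is at most $C'2^{-i}(2K^2jt_j)^{j/2}$, where $C'$ is independent of $i$ and $j$. For the same decomposition, the derivatives of lower order are also summable.

These bounds are locally uniform in $w$, and partial derivatives are linear combinations of directional derivatives. Hence $S_r$ is smooth, and
$$|\partial_h^jS_r(w)(\omega)|\le2C'(\sqrt2K)^jL_j^j,\qquad L_j=\sqrt{jt_j}.$$
On a closed segment in $\mathcal P$, the quantity $K$ is bounded.

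It remains to check that $\sum_j1/L_j$ diverges. We use $\sum_{t\ge T}t^{-3/2}\le3T^{-1/2}$ and $\sum_{j\le J}j^{-1/2}\ge\sqrt J$:
$$\sum_j\frac1{L_j}\ge\frac13\sum_tt^{-3/2}\sum_{1\le j\le t\tau_t-2}j^{-1/2}\ge\frac13\sum_tt^{-3/2}\big(\sqrt{t\tau_t}-\sqrt3\big)=\infty .$$
The Denjoy–Carleman theorem now applies. □

The next lemma rules out the leading Taylor term. It is the only step that uses the rank of the belief.

**Lemma 2.** *Let $V$ be an inner product space of dimension at most $m$ that contains a nonzero vector $\mathbf 1$. Let $F_1,\dots,F_m:V^m\to V$ be polynomial maps. Suppose that for all $x,r$ and all $y$ near $0$,*
$$\langle\mathbf 1,F_x(y)-F_r(y)\rangle=0\qquad\text{and}\qquad\langle y_x,F_x(y)-F_r(y)\rangle\ge0 .$$
*Then $F_1=\dots=F_m$.*

*Proof.* Subtract $F_1$ from every map, so that $F_1=0$ and all values are orthogonal to $\mathbf 1$. Suppose that some map is nonzero. Decompose the maps into parts that are homogeneous in each of $y_1,\dots,y_m$. Let $d=(d_1,\dots,d_m)$ be the lexicographically least multidegree that occurs, and let $F_r^d$ be the corresponding part of $F_r$.

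In the inequality, replace each $y_z$ by $\varepsilon_zy_z$ with $\varepsilon_z>0$, and divide by $\varepsilon_x\prod_z\varepsilon_z^{d_z}$. Let $\varepsilon_1,\dots,\varepsilon_m$ tend to zero in this order. We obtain
$$G_{xr}(y):=\langle y_x,F_x^d(y)-F_r^d(y)\rangle\ge0\qquad\text{for all }y\in V^m .$$
The polynomial $G_{xr}$ is homogeneous of degree $d_x+1$ in $y_x$ and of degree $d_z$ in every other $y_z$. If any of these degrees is odd, negating that variable shows that $G_{xr}=0$. They can all be even for at most one index $x$. Call it $x_0$, choosing arbitrarily if there is none.

For $z\ne x_0$ and every $r$, it follows that
$$\langle y_z,F_r^d(y)\rangle=G_{z1}(y)-G_{zr}(y)=0 .$$
So $F_r^d(y)$ is orthogonal to $\mathbf 1$ and to the $m-1$ vectors $y_z$ with $z\ne x_0$. These vectors span $V$ for a dense set of $y$. Hence every $F_r^d$ is zero, which contradicts the choice of $d$. □

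**Theorem 1.** *Let $\rho$ have full support and let $0\le\alpha'<\alpha<1$. Suppose that a mechanism with a short horizon is truthful under both $(\alpha,\rho)$ and $(\alpha',\rho)$. Then at every singular belief, under every noise and after every evaluation, all reports have the same expected payment.*

*Proof.* Fix a singular belief and let $V$ be the span of its vectors $v_x$. Then $\mathbf 1\in V$ and $\dim V\le m:=n-1$. By (1), its profile under any noise lies in $\mathcal P\cap V^n$.

Let $\Pi$ be the orthogonal projection onto $V$. It suffices to show that $\Pi S_r$ is independent of $r$ on $\mathcal P\cap V^n$. We show this for $r\le m$. Since $n\ge3$, relabeling then covers every pair of reports.

For $y\in V^m$, define
$$w_z(y)=\alpha\rho_z\mathbf 1+y_z\quad(z\le m),\qquad w_n(y)=\mathbf 1-\sum_{z\le m}w_z(y).$$
This parametrizes $\mathcal P\cap V^n$ by an open convex set $D$ that contains $0$. For $r\le m$, put $F_r(y)=\Pi\big(S_r(w(y))-S_1(w(y))\big)$.

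Suppose that some $F_r$ has a nonzero Taylor term at $0$. Let $\ell$ be the least degree of such a term, and let $H_r$ be the part of $F_r$ of degree $\ell$. Then $\varepsilon^{-\ell}F_r(\varepsilon y)\to H_r(y)$ as $\varepsilon\downarrow0$.

*The lower noise level.* For any $y$ and small $\varepsilon>0$, the vectors
$$v'_z=\frac{w_z(\varepsilon y)-\alpha'\rho_z\mathbf 1}{1-\alpha'}\qquad(z\le n)$$
are positive and sum to $\mathbf 1$. They form a belief whose profile under $(\alpha',\rho)$ is $w(\varepsilon y)$. They also lie in $V$, so (2) gives, for $x,r\le m$,
$$\big\langle(\alpha-\alpha')\rho_x\mathbf 1+\varepsilon y_x,\;F_x(\varepsilon y)-F_r(\varepsilon y)\big\rangle\ge0 .$$
Divide by $\varepsilon^\ell$ and take the limit. Exchanging $x$ and $r$ gives the opposite inequality, so
$$\langle\mathbf 1,H_x(y)-H_r(y)\rangle=0\qquad\text{for all }y. \tag{4}$$

*The higher noise level.* Now let every $y_z$ have positive entries. For small $\varepsilon$, put $v''_z=\varepsilon y_z/(1-\alpha)$ for $z\le m$ and $v''_n=\mathbf 1-\sum_{z\le m}v''_z$. This is a belief whose profile under $(\alpha,\rho)$ is $w(\varepsilon y)$. Applying (2) and taking the limit gives
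$$\langle y_x,H_x(y)-H_r(y)\rangle\ge0\qquad\text{for all positive }y. \tag{5}$$

By (4) and (5), the maps $y\mapsto H_r(\mathbf 1+y_1,\dots,\mathbf 1+y_m)$ satisfy the hypotheses of Lemma 2. Hence every $H_r$ equals $H_1=0$, a contradiction.

Each $F_r$ therefore vanishes to infinite order at $0$. Lemma 1, applied to segments that start at $w(0)$, shows that $F_r=0$ on $D$. □

In particular, the minimal mechanism of Radanovic and Faltings fails to be truthful for every $\alpha>0$ and every fully supported $\rho$. No modification with a short horizon can repair this while keeping the original guarantee at $\alpha=0$.

Theorem 1 also has a consequence when there are no heuristic peers. Call a mechanism *neutral* if $\langle\mathbf 1,S_r(w)\rangle$ never depends on $r$. An agent who has not examined her object then has no preferred report, as in the mechanism of Dasgupta and Ghosh (2013).

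**Corollary 1.** *The conclusion of Theorem 1 holds for every neutral mechanism that has a short horizon and is truthful at $\alpha=0$.*

*Proof.* By (1) and neutrality,
$$(1-\alpha)\langle v_x,S_x(w)-S_r(w)\rangle=\langle w_x,S_x(w)-S_r(w)\rangle .$$
The right side is nonnegative because $(\Omega,\mu,w)$ is itself a belief. So the mechanism is robust, and Theorem 1 applies. □

### Determinant Peer Prediction

Nonsingular beliefs can be handled with one of the two determinant factors in the payment of Kong (2020). One factor suffices here because the joint distribution of two peer reports is a Gram matrix. Let $\operatorname{sgn}(a_1,\dots,a_n)$ be the sign of the sequence if it is a permutation, and $0$ otherwise.

**Determinant Peer Prediction.** An agent who reports $r$ on $o_1$ is scored in three steps.

1. Obtain one peer report $b_1$ on $o_1$.
2. For $i=2,\dots,n$, obtain two reports $a_i,b_i$ on a new object $o_i$.
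3. Pay $\operatorname{sgn}(r,a_2,\dots,a_n)\operatorname{sgn}(b_1,\dots,b_n)$.

**Theorem 2.** *Determinant Peer Prediction is robust, and it is strict at every nonsingular belief. Conversely, if a robust mechanism with a short horizon never uses more than $n-1$ objects, including $o_1$, then all reports have the same expected payment at every belief.*

*Proof.* Let $M=(\langle w_x,w_z\rangle)_{x,z}$, with rows $M_x$. By (1),
$$q:=(\langle v_x,w_z\rangle)_z=\frac{M_x-\alpha\rho_x\sum_zM_z}{1-\alpha}.$$
In the expansion of $\langle v_x,S_r(w)\rangle$, fix one of the $(n-1)!$ permutations $(r,a_2,\dots,a_n)$ and sum over $b_1,\dots,b_n$. The result is the determinant of $M$ with row $r$ replaced by $q$. Hence
$$\langle v_x,S_r(w)\rangle=\frac{(n-1)!\,\det M}{1-\alpha}\,\big(\mathbb 1_{x=r}-\alpha\rho_x\big).$$
We have $\det M\ge0$. The spans of the $w_z$ and of the $v_z$ both contain $\mathbf 1$, so they coincide by (1). Thus $\det M>0$ exactly at nonsingular beliefs.

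For the converse, fix $\Omega$, $v$, the noise, $x$ and $r$. Number the objects in order of first use and condition on their $n-1$ types. This expresses the left side of (2) as a homogeneous polynomial of degree $n-1$ in $\mu$. By Theorem 1, it vanishes whenever $\mu$ is supported on at most $n-1$ types. Each monomial involves at most $n-1$ types, so all coefficients are zero. □

## Long Horizons

We now turn to mechanisms that may sample for longer. First we identify the beliefs that no amount of sampling can reach.

**Proposition 1.** *A robust mechanism can be strict only at separated beliefs.*

*Proof.* We show that strictness fails at $\alpha=0$, where $w=v$.

Suppose that $u_x=\lambda u_r$ with $\lambda>0$ and $x\ne r$. After exchanging $x$ and $r$ if necessary, $\delta=p_x-\lambda p_r$ lies in $[0,1)$, and $v_x=\lambda v_r+\delta\mathbf 1$. Consider the belief with $v'_x=\lambda v_r/(1-\delta)$ and $v'_z=v_z/(1-\delta)$ for $z\ne x$. Its profile is $v$ when a fraction $\delta$ of peers always report $x$. Robustness gives $\langle v_r,S_x(v)-S_r(v)\rangle\ge0$, so honesty is not strict after evaluation $r$.

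Suppose instead that $u_x=0$, and choose $r\ne x$. Obtain $w^\varepsilon$ from $v$ by setting $w^\varepsilon_x=p_x\mathbf 1+\varepsilon v_r$ and $w^\varepsilon_r=(1-\varepsilon)v_r$. When a fraction $p_x$ of peers always report $x$, this is the profile of a belief with $v'_x=\varepsilon v_r/(1-p_x)$. Hence $\langle v_r,S_x(w^\varepsilon)-S_r(w^\varepsilon)\rangle\ge0$. Let $\varepsilon\downarrow0$ and use continuity. □

### Angular Peer Prediction

To reach every separated belief, we make the expected payment proportional to $\langle u_x,u_r\rangle/\|u_r\|$. This combines the subtraction of chance agreement (Dasgupta and Ghosh 2013) with square root normalization (Kamble et al. 2018). The difficulty is to perform the division exactly, with bounded payments and a prescribed horizon.

We multiply all payments by a common factor that vanishes to infinite order when some $\|u_z\|$ is zero. The factor comes from the classical infinite convolution construction (Hörmander 1990, Theorem 1.3.5). Call $W$ a *weight* if it is an increasing bijection of $[0,\infty)$ with $\int_1^\infty W(b)b^{-2}\,db<\infty$. We write $\hat g(\xi)=\int g(c)e^{-i\xi\cdot c}\,dc$.

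**Lemma 3.** *For every weight $W$ there is a smooth function $g$, with compact support in $[0,\infty)$ and positive on $(0,1]$, such that $f(c)=\sqrt{|c|}\,g(c)$ is also smooth and*
$$|\hat g(\xi)|,\ |\hat f(\xi)|\le Ke^{-W(|\xi|)}$$
*for some constant $K$.*

*Proof.* For $j\ge1$ let $b_j=W^{-1}(j)$ and $a_j=4e/b_j$. Then
$$\sum_j1/b_j=\int_{b_1}^\infty\lfloor W(b)\rfloor b^{-2}\,db<\infty .$$
Let $Q_0,Q_1,\dots$ be independent and uniform on $[0,1]$, and let $g$ be the density of $Q_0+\sum_{j\ge1}a_jQ_j$. It is supported in $[0,A]$, where $A=1+\sum_ja_j$. For $0<c\le1$ we have $g(c)=\Pr(\sum_ja_jQ_j\le c)>0$.

The derivative of the density of $a_iQ_i$ is a signed measure of total variation $2/a_i$. Differentiating the first $j$ such factors of the convolution shows that $g$ is smooth, with
$$|g^{(j)}|\le M_j:=\prod_{i\le j}2/a_i .$$
Since $g$ vanishes to infinite order at $0$, Taylor's formula gives $|g^{(j-l)}(c)|\le M_jc^l/l!$ for $c>0$ and $0\le l\le j$. The $l$-th derivative of $\sqrt c$ has modulus at most $l!\,c^{1/2-l}$. By Leibniz's rule, $|f^{(j)}(c)|\le2^jM_j\sqrt c$, so $f$ is smooth.

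Integrating by parts $j$ times bounds both transforms by
$$A^{3/2}\,\frac{2^jM_j}{|\xi|^j}=A^{3/2}\prod_{i\le j}\frac{b_i}{e|\xi|}.$$
For $j=\lfloor W(|\xi|)\rfloor$, this is at most $A^{3/2}e^{1-W(|\xi|)}$. □

The next lemma estimates such functions from samples. It applies the Poisson estimator of an exponential (see Beskos et al. 2006) to each frequency, with a rate chosen to fit the horizon.

**Lemma 4.** *Every long horizon has a weight $W$ with the following property. Let $\Phi:\mathbb R^n\to\mathbb R$ be smooth and compactly supported, with $|\hat\Phi(\xi)|\le K\exp(-\sum_zW(|\xi_z|))$. Then there are real functions $\varphi_k$, $k\ge0$, of $k$ vectors in the unit $\ell_1$ ball, such that*
$$\sum_k\frac{\sup|\varphi_k|}{\pi_{3k+2}}<\infty\qquad\text{and}\qquad\sum_k\mathbb E\,\varphi_k(\zeta^1,\dots,\zeta^k)=\Phi(c)$$
*whenever the $\zeta^l$ are independent random vectors in that ball, each with mean $c$.*

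*Proof.* Put $\theta_s=-\log(1-\tau_s)$ and $\gamma_s=\sqrt{e^{6\theta_s}-1}$. Both sequences are nonincreasing, and $\gamma_s=O(\sqrt{\tau_s})$. With $s(b)=\lfloor\sqrt b\rfloor+1$, define
$$W(b)=(1+\theta_1)\sqrt b+\int_0^b\gamma_{s(a)}\,da .$$
By Fubini's theorem, $W$ is a weight provided that
$$\int_1^\infty\gamma_{s(a)}\frac{da}a=2\int_1^\infty\gamma_{\lfloor t\rfloor+1}\frac{dt}t$$
is finite. This holds because the horizon is long.

For $\xi\ne0$, let $b=\|\xi\|_\infty$, $s=s(b)$ and $T=b/\gamma_s$. Set
$$E_k(\xi)=\frac{e^{-T}}{k!}\prod_{l\le k}(T+i\,\xi\cdot\zeta^l).$$
Independence gives $\sum_k\mathbb EE_k(\xi)=e^{i\xi\cdot c}$.

Each factor in the product has modulus at most $\sqrt{T^2+b^2}=Te^{3\theta_s}$. Monotonicity of $\theta$ gives $1/\pi_{3k+2}\le\exp((s+2)\theta_1+3k\theta_s)$. Therefore
$$\sum_k\frac{\sup|E_k(\xi)|}{\pi_{3k+2}}\le\exp\big((s+2)\theta_1+T(e^{6\theta_s}-1)\big)=\exp\big((s+2)\theta_1+b\gamma_s\big).$$
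The last exponent is at most $3\theta_1+W(b)-\sqrt b$. Since $W(a)\ge\sqrt a$ for all $a$, it is also at most $3\theta_1+\sum_z\big(W(|\xi_z|)-\sqrt{|\xi_z|}\big)$.

Define
$$\varphi_k=(2\pi)^{-n}\operatorname{Re}\int\hat\Phi(\xi)E_k(\xi)\,d\xi .$$
The first sum in the lemma is bounded by a constant times $\int\exp(-\sum_z\sqrt{|\xi_z|})\,d\xi$, which is finite. The same bound lets us exchange sum, expectation and integral. Fourier inversion then gives the second claim. □

Fix a long horizon. Take $W$ from Lemma 4 and $g,f$ from Lemma 3. For each report $r$, let $\varphi_{r,k}$ be the functions that Lemma 4 gives for
$$\Phi_r(c)=g(c_r)\prod_{z\ne r}f(c_z).$$

**Angular Peer Prediction.** An agent who reports $r$ on $o_1$ is scored in four steps.

1. Draw a query budget $N'$ with $\Pr(N'\ge t)=\pi_t$. If $N'<2$, pay $0$ and stop.
2. Obtain a report $Y$ on $o_1$ and a report $Y'$ on a new object.
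3. For each $l\ge1$ with $3l+2\le N'$, obtain reports $A_l,B_l$ on a new object and a report $B'_l$ on another new object. Set $\zeta^l_z=\mathbb 1_{A_l=z}(\mathbb 1_{B_l=z}-\mathbb 1_{B'_l=z})$.
4. Pay
$$U=(\mathbb 1_{Y=r}-\mathbb 1_{Y'=r})\sum_{k:\,3k+2\le N'}\frac{\varphi_{r,k}(\zeta^1,\dots,\zeta^k)}{\pi_{3k+2}}.$$

Dividing by $\pi_{3k+2}$ is the standard correction for random truncation (see Rhee and Glynn 2015). The queries do not depend on any answer, and no object receives more than two reports.

**Theorem 3.** *For every long horizon $\tau$, Angular Peer Prediction has horizon $\tau$ and bounded payments. It is robust, and it is strict at every separated belief.*

*Proof.* The horizon is immediate from step 1. Since $\|\zeta^l\|_1\le1$, Lemma 4 bounds the payments.

The vectors $\zeta^l$ are independent of each other and of $N'$, $Y$, $Y'$ and the agent's evaluation. Their mean $c$ has coordinates
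$$c_z=\langle w_z,w_z\rangle-\langle w_z,\mathbf 1\rangle^2=(1-\alpha)^2\|u_z\|^2\in[0,1].$$
The sum in step 4 thus has expectation $\Phi_r(c)$. The first factor contributes $\langle v_x,w_r\rangle-p_x\langle\mathbf 1,w_r\rangle=(1-\alpha)\langle u_x,u_r\rangle$. Hence
$$\langle v_x,S_r(w)\rangle=(1-\alpha)\langle u_x,u_r\rangle\,\Phi_r(c).$$
If some $u_z$ is zero, this vanishes for every $r$, because $f(0)=g(0)=0$. Otherwise it equals
$$\Big(\prod_zf(c_z)\Big)\frac{\langle u_x,u_r\rangle}{\|u_r\|},$$
where the product is positive and independent of $r$. By Cauchy–Schwarz, $r=x$ is a maximizer. At a separated belief it is the only one. □

Combining the results gives the threshold.

**Theorem 4.** *For every horizon $\tau$, there is a largest set of beliefs on which a robust mechanism with horizon $\tau$ can be strict. It consists of the nonsingular beliefs if $\sum_t\sqrt{\tau_t}/t=\infty$, and of the separated beliefs otherwise. The two sets differ exactly when $n\ge4$.*

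*Proof.* A mechanism with bounded $N$ has every horizon, so the short case follows from Theorems 1 and 2. The long case follows from Proposition 1 and Theorem 3.

For $n=3$, a singular belief places three vectors $u_x$ on a line, so it is not separated. For $n\ge4$, take three types and $p_x=1/n$, and let the $u_x$ be the vertices of a small regular $n$-gon centered at $0$ in the plane $\mathbf 1^\perp$. This belief is separated and singular. □

Summing the expected payment formulas over $x$ shows that both mechanisms are neutral. An affine rescaling places their payments in any prescribed interval, so they can be made nonnegative and kept within a budget.

## Peers with Two Evaluations

The lower bound needs the assumption that each peer supplies one report. Suppose now that a peer can evaluate two objects, and that she is heuristic on both or on neither. Her second report can then cancel the effect of heuristic reporting in expectation.

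We use Theorem 1 of Radanovic and Faltings (2015) in the following form. There is a bounded payment $U_0$, depending on the agent's report, one peer report on $o_1$ and two reports on each of $2n$ other objects, that is truthful when all peers are honest. It is strictly so at every stochastically relevant belief.

**Proposition 2.** *If peers can evaluate two objects each, there is a robust minimal mechanism with a bounded number of reports that is strict at every stochastically relevant belief.*

*Proof.* Give each of the $4n+1$ peers used by $U_0$ her own new test object, and let $A_i$ be her report on it. From further peers, obtain a report $B_i$ on that object and a report $B'_i$ on another new object. Put $\psi_i=\mathbb 1_{A_i=B_i}-\mathbb 1_{A_i=B'_i}$, and pay $U_0\prod_i\psi_i$.

Condition on the agent's evaluation, on the reports used by $U_0$, and on which of the $4n+1$ peers are heuristic. The $\psi_i$ are then independent. The mean of $\psi_i$ is $0$ for a heuristic peer and $\kappa=(1-\alpha)\sum_z\|u_z\|^2$ for an honest one. The expected payment is therefore $((1-\alpha)\kappa)^{4n+1}$ times the expectation of $U_0$ with honest peers. This factor is nonnegative, and it is positive under stochastic relevance. □

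## Conclusion

We determined how far minimal peer prediction with private beliefs extends to populations with heuristic reporters. With bounded payments and one evaluation per agent, a short horizon permits strict incentives exactly at nonsingular beliefs, and a long horizon permits them exactly at separated beliefs. A second evaluation per peer recovers all stochastically relevant beliefs.

These results concern the existence of exact incentives. The incentives in our constructions can be very small, and other equilibria are not excluded. The lower bound uses beliefs with rare or nearly uninformative evaluations, so it does not apply to a designer who can rule these out by a known margin. It remains open how large robust incentives can be, and whether the threshold persists without the monotonicity conditions on $\tau_t$.
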